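# Learning Disparities in Diagnostic Delay from Diagnosed Patients Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A health record begins at the first visit. It does not show how long the patient had already been ill, and people who never reach care have no record at all. We prove that both quantities can nevertheless be identified from the records of diagnosed patients. Each patient has an unobserved, time-varying need for care, with no parametric or Markov structure, and follow-up may depend in an unknown way on recent visits and their results. We first show that need and the care process can be separated. If the disease begins gradually, then under either of two conditions on entry into care, the records also identify the rate of entry, the distribution of diagnostic delay, and the fraction of patients never diagnosed. The fraction never diagnosed is determined by an arbitrarily short follow-up period. We characterize the bias caused by ignoring barriers to entry. Finally, when access depends on the total number of past visits and need is Hölder continuous, we show that Pólya's linear scheme is the only case in which the effects of visits can be confused with differences between patients.

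**Data and Code Availability.** This paper is theoretical and uses no data or code.

## 1. Introduction

Disease progression models infer a hidden disease course from measurements taken at healthcare visits. Chiang et al. (2025) observe that these visits are themselves unequally distributed. They give an identifiable parametric model in which groups differ in severity at the first visit, in progression rate, and in follow-up frequency. In a heart failure cohort they find that Black and Asian patients are sicker than White patients at their first visit. At the average progression rate, the differences correspond to 3.0 and 3.8 years.

This finding concerns a period that the model does not describe. A group may arrive sicker because it waits longer or because its disease moves faster, and its most underserved members may never arrive. We therefore study three disparities that arise before the record begins:

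1. **Disparities in entry.** Undiagnosed patients in the same condition may reach care at different rates.
2. **Disparities in diagnostic delay.** The time from onset to first visit may differ.
3. **Disparities in missed diagnoses.** Different fractions of patients may never have a visit.

There are two obstacles. First, a patient who returns often may be getting sicker, or may be returning because each visit leads to another. Second, even a complete description of life after diagnosis appears to say nothing about life before it.

Our contributions are: (1) we separate any continuous, positive, finite-memory care process from patient-specific need that may vary arbitrarily over time; (2) we reconstruct the undiagnosed population from the diagnosed one, with explicit formulas; (3) we determine exactly what is lost when onset may be abrupt and entry is proportional to need; and (4) we classify the ambiguities when access depends on the total number of visits. The first and last results apply to recurrent events generally, including insurance claims and animal recaptures.

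## 2. Related Work

**Delayed and missed diagnosis.** Chen et al. (2022) learn delayed entry times under a parametric trajectory family. Shanmugam et al. (2024) identify the relative prevalence of underreported conditions, assuming a relation between symptoms and disease that is shared across groups. Benitez-Aurioles et al. (2026) use a hidden Markov model in which late-stage testing rates are shared. Jeong et al. (2026) measure recognition delay using blood assays taken regardless of clinical need. We use no external measurements and share no parameters across groups.

**Informative visits.** Inverse intensity weighting handles visits driven by the observed history (Lin et al., 2004). Latent dependence has been handled with structured models such as log-Gaussian Cox processes (Xu et al., 2022). We allow both kinds of dependence at once. Our Lemma 4 is inverse intensity weighting, applied after we have identified the weights.

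**Contagion and heterogeneity.** Feller (1943) pointed out that events which cause further events can be indistinguishable from differences between individuals. The standard example is the Pólya process, which is a mixed Poisson process (see Kendall, 1966). Kingman (1964) characterized the renewal processes that are also Poisson processes with random intensity. The closest positive results we know hold the unobserved heterogeneity constant over time, at least within a spell (Heckman and Borjas, 1980; Honoré, 1993; Abbring et al., 2003), or give it a Lévy structure (Botosaru, 2020). Here it is an arbitrary random function. The use of very short durations for identification goes back at least to Elbers and Ridder (1982).

**Counting the unseen.** With heterogeneous capture probabilities and finitely many occasions, population size is not identified (Link, 2003). For Poisson mixtures it is identified, but has no useful upper confidence limit (Mao and Lindsay, 2007). Our setting adds individual time variation and an unknown response to capture, making it a nonparametric, continuous-time version of model $M_{tbh}$ of Otis et al. (1978). Our reconstruction uses a population balance equation, an idea familiar from cell growth (Collins and Richmond, 1962).

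## 3. Model

We describe one demographic group. Every object below may differ between groups. Each visit records a feature in a finite set $\{1,\dots,d\}$, such as a vector of discretized test results. The case $d=1$ uses visit times only.

Time is measured from disease onset. A patient's *course* is a function $\mu:[0,\infty)\to[0,\infty)^d$ that is right-continuous with left limits. All its coordinates are positive on an interval $(0,\tau)$, where $\tau>0$, and are zero from $\tau$ onward. The end time $\tau$ represents death, recovery, or departure. Write
$$\lambda(t)=\sum_x\mu_x(t),\qquad q_x(t)=\mu_x(t)/\lambda(t),\qquad \Lambda(t)=\int_0^t\lambda(s)\,ds.$$
We call $\lambda(t)$ the patient's *need*. A visit at time $t$ records feature $x$ with probability $q_x(t)$. Severity can be any fixed function of $q(t)$, such as an expected test result.

Courses are drawn from an unknown distribution $P$. We assume that $\tau$ and $\lambda$ are bounded by some unknown constant $B$. Given the course, visits occur as follows.

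- The first visit, which we call *diagnosis*, occurs at rate $\eta(\mu(t))$. The unknown *entry rate* $\eta$ is positive and continuous on $(0,\infty)^d$ and bounded on bounded sets. We set $\eta(0)=0$ and $\Gamma(t)=\int_0^t\eta(\mu(s))\,ds$.
- Later visits occur at rate $\kappa(t\mid H)\lambda(t)$, where $H$ lists the times and features of earlier visits. We call the unknown function $\kappa$ the *care process*.

Let $T_1<T_2<\cdots$ be the visit times, $X_i$ the features, and $p>0$ the probability of having any visit. We observe only
$$(0,X_1),\ (T_2-T_1,X_2),\ (T_3-T_1,X_3),\ \dots$$
and only for diagnosed patients. Let $Q$ be the distribution of this record. Neither the delay $T_1$ nor the end time $\tau$ is observed. Let $\pi$ be the distribution of the *remaining course* $\mu(T_1+\cdot)$ among diagnosed patients. Under $\pi$, time $0$ is the first visit and $\tau$ is the remaining duration.

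**Capturing disparities.** The three disparities in §1 are group differences in $\eta$, in the distribution of $T_1$, and in $1-p$. The last two require no common severity scale. They remain meaningful when features are measured differently across groups, which Chiang et al. must exclude.

**Assumptions.**

**(A1) Finite memory.** For some unknown $J\ge1$, $\kappa(t\mid H)$ depends only on the features $x_i$ and lags $t-t_i$ of the last $\min(|H|,J)$ visits. It is positive and continuous in the lags, including at tied and zero lags. To fix the scale of need, we set $\kappa=1$ when the last $J$ visits all have lag zero and feature $d$.

**(A2) Patients differ.** For every $u>0$ with $\pi(\tau>u)>0$, the need $\lambda(u)$ is not $\pi$-almost surely constant on $\{\tau>u\}$.

**(A3) Gradual onset.** $\mu(0)=0$ almost surely under $P$.

We also use either of two conditions on entry.

**(P) Proportional entry.** $\eta(\mu(t))=\kappa_0\lambda(t)$ for an unknown $\kappa_0>0$.

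**(R) Arbitrary entry, varied progression rates.** The function $\eta$ is continuously differentiable on $(0,\infty)^d$, and courses are $B$-Lipschitz on $[0,\tau)$. For $\pi$-almost every value of $\mu(0)$, the conditional distribution of the right derivative $\dot\mu(0)$ is not concentrated on any set $\{v:b\cdot v=1\}$.

**Model discussion.** The follow-up process of Chiang et al. has $\kappa\equiv1$, with log-need linear in time. Their Gaussian variables are unbounded, so their model is not literally a special case of ours. Under (P), our courses may jump, oscillate, or be nowhere differentiable. Condition (A1) allows follow-up to concentrate around a scheduled interval that depends on recent test results. Condition (A2) holds if need has an independent, continuously distributed patient-level multiplier.

The last part of (R) says that no function of the patient's state advances like a clock. It holds when patients traverse a common injective curve at different constant rates.

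The substantive restrictions are that care acts multiplicatively on visit rates and that it does not alter the course. Theorem 2(b) relaxes the second restriction.

## 4. Theoretical analysis

A quantity is *identified* if it agrees in any two models that satisfy the stated assumptions and have the same $Q$. Condition (A2) and the last sentence of (R) need hold in only one of the two models. We outline the arguments here and give full proofs in Appendices A–C.

### 4.1 Identifiability

We first separate need from care.

**Theorem 1.** *Under (A1) and (A2), $Q$ identifies $\pi$. It also identifies $\kappa(u\mid H)$ for every nonempty history $H$ starting at time $0$ and every later time $u$ with $\pi(\tau>u)>0$. For any $\delta>0$, records truncated at time $\delta$ identify both objects on $[0,\delta)$.*

The proof examines the density of the record as several visit times merge. Once $J$ visits coincide, the memory of the care process is full, and each further visit contributes only another power of need. These densities therefore give moments of the hidden state. We can then divide those powers out, which removes what the visits reveal about the patient while keeping their effect on subsequent care. Comparing the result with the original history isolates $\kappa$. See §A.1.

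Our main result extends identification to the time before diagnosis.

**Theorem 2.** *Assume (A1)–(A3), together with (P) or with (R).*

*(a) $Q$ identifies the entry rate, at almost every state that patients occupy. It also identifies the entire distribution $P$ of courses from onset, including those of patients who are never diagnosed. In particular,*
$$\Pr(T_1>h\mid\text{diagnosed})=\mathbb E_\pi\!\left[\frac{\eta(\mu(h))}{\eta(\mu(0))}\,e^{-\Gamma(h)}\right],\tag{1}$$
$$\frac{1-p}{p}=\lim_{h\downarrow0}\frac1h\,\mathbb E_\pi\!\left[\frac{\mathbf 1\{\tau\le h\}}{\eta(\mu(0))}\right].\tag{2}$$
*Under (P),*
$$\kappa_0=\lim_{h\downarrow0}\frac{\mathbb E_\pi[\lambda(h)/\lambda(0)]-1}{h\,\mathbb E_\pi[\lambda(0)]}.\tag{3}$$

*(b) For any $\delta>0$, records truncated at time $\delta$ identify the entry rate, the fraction $1-p$ never diagnosed, the mean time spent undiagnosed, and the distribution of severity over undiagnosed person-time.*

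Part (b) remains valid whatever treatment does to the disease, provided its effect begins after some fixed positive lag. In that case $\mu$ denotes the untreated course.

Patients diagnosed early show what happens next to people who, by chance, remain undiagnosed. Weighting diagnosed patients by $1/\eta$ recovers this undiagnosed population. Gradual onset means that nobody joins it except at zero need, and only the true entry rate makes the population balance everywhere else. Equation (3) expresses this balance: $\kappa_0$ is the average relative growth of need at diagnosis, divided by the average need. See §A.2.

An estimator does not have to work with coincident visits explicitly.

**Corollary.** *Fix $J$ and $L$. Consider the models satisfying (A1), (A3), and (P) in which:*

- *$\kappa_0$, $\kappa$, and $\tau$ take values in $[1/L,L]$;*
- *$\kappa$ is $L$-Lipschitz in the lags;*
- *$\mu$ is $L$-Lipschitz and $\mu_x(t)\ge t/L$ on $[0,\tau)$.*

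*Suppose the true model is in this class and satisfies (A2). Given independent records, choose a model in the class whose $Q$ is closest to their empirical distribution in bounded-Lipschitz distance. Its $\kappa_0$, $p$, and delay distribution converge almost surely to the true ones.*

### 4.2 Bias in models that do not account for barriers to entry

Suppose an analyst assumes that first visits are as easy to obtain as follow-up visits. If abrupt onset is permitted, this assumption can fit the data perfectly.

**Theorem 3.** *Let the true model satisfy (A1)–(A3) and (P). A model satisfying (A1) and (P), with entry coefficient $c$, can reproduce $Q$ if and only if $c\ge\kappa_0$. Its course distribution must be the normalization of*
$$M_c=\frac{\kappa_0}{c}\cdot\frac Pp+\Big(1-\frac{\kappa_0}{c}\Big)\pi.\tag{4}$$
*In that model, the odds of never being diagnosed and the undiagnosed person-time per diagnosed patient are both $\kappa_0/c$ times their true values. Its diagnostic delay is stochastically no longer than the true delay.*

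For example, let $\kappa\equiv1$ and suppose that a barrier makes $\kappa_0=1/4$. An analyst who sets $c=1$ obtains an exact fit and counts one quarter of the missed patients. The understatement is greatest for the group facing the greatest barrier.

The theorem also shows that (A3) cannot be dropped. Without it, the delay and missed fraction of the gradual-onset model are sharp upper bounds. Appendix B gives the proof.

### 4.3 Care processes with unlimited memory

We now let every past visit matter. In the *count model*, a patient with $j$ previous visits has visit rate $\kappa_j\lambda(t)$. The sequence $\kappa_0,\kappa_1,\dots$ is positive and otherwise arbitrary, subject to the non-explosion condition $\sum_j1/\kappa_j=\infty$. We assume (A3) and that, for some $\alpha\in(0,1]$, every course satisfies $|\lambda(t)-\lambda(s)|\le B|t-s|^\alpha$ on $[0,\tau)$.

**Theorem 4.** *Suppose two count models have the same $Q$. Then their sequences $(\kappa_j)$ and $(\kappa'_j)$ are proportional, or both are affine in $j$. In either case they have the same $p$ and the same delay distribution.*

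*Conversely, if $0<a<a'$, every count model with $\kappa_j=j+a$ has the same $Q$ as some count model with $\kappa'_j=j+a'$.*

Affine sequences are the Pólya schemes. Feller's example is thus the only ambiguity in this model, and it does not affect delay or missed diagnoses. The proof splits a cluster of visits across a small gap and takes a high-order difference in the position of the split. This cancels the variation in need and leaves the corresponding difference of $(\kappa_j)$.

The simplest case needs only four visits. Suppose $\alpha>1/2$ and $\kappa_j=1$ for $j\ge1$. Let $f_n$ be the continuous sub-probability density of $(T_2-T_1,\dots,T_n-T_1)$ under $Q$. Then
$$\kappa_0=1-\lim_{h\downarrow0}\frac{f_3(0,0)-2f_3(h,h)+f_3(0,h)}{h\,f_4(0,0,0)}.\tag{5}$$
Appendix C proves both results.

## 5. Discussion

Under the conditions above, records that start at diagnosis determine what happened before diagnosis and how many patients were missed. Applied group by group, this turns differences among patients in care into differences in time spent waiting and in people never seen.

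These are identification and consistency results. We give no convergence rates, and estimation may be difficult. The proofs use exact visit times and the possibility of closely spaced visits, so they do not cover weekly bins. Some restriction like that in the Corollary is also needed for uniform inference. Under (P), adding many patients with nearly zero need changes $p$ substantially while barely changing $Q$, as in Mao and Lindsay (2007). Natural next steps are sharp bounds for binned records and validation against cohorts with protocol measurements.

## Appendix A. Proofs of Identifiability

Write $\theta_t\mu=\mu(t+\cdot)$, and write $m(F)$ for the integral of $F$ against a measure $m$. Given the course, $T_1$ has density $\eta(\mu(t))e^{-\Gamma(t)}$. Therefore
$$\pi(F)=\frac1p\,\mathbb E_P\int_0^\tau\eta(\mu(t))\,e^{-\Gamma(t)}F(\theta_t\mu)\,dt.\tag{6}$$
It follows that, $\pi$-almost surely, all coordinates of $\mu$ are positive on $[0,\tau)$. Since a course has only countably many jumps, $\mu$ is also $\pi$-almost surely continuous at any fixed $s>0$.

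A *test function* is a bounded continuous function of finitely many values $\mu(t_1),\dots,\mu(t_k)$. Test functions determine finite signed measures on courses. For each test function $F$, the map $t\mapsto F(\theta_t\mu)$ is right-continuous.

### A.1 Proof of Theorem 1

When comparing two models we use the larger of their values of $J$. This preserves (A1) and its normalization. We divide the argument into four lemmas.

Let $H=((s_1,x_1),\dots,(s_n,x_n))$ with $0=s_1\le\dots\le s_n$. Let $H_i$ denote its first $i$ entries and $H_{<v}$ its entries before time $v$. For $u\ge s_n$, define
$$W_{H,u}=\frac1{\lambda(0)}\prod_{i=1}^n\mu_{x_i}(s_i)\,\exp\Big(-\int_0^u\kappa(v\mid H_{<v})\lambda(v)\,dv\Big),$$
$$f(H)=\prod_{i=2}^n\kappa(s_i\mid H_{i-1})\cdot\mathbb E_\pi[W_{H,s_n}].$$

**Lemma 1.** *$Q$ determines $f(H)$ for every $H$, including histories with tied times.*

*Proof.* Given the remaining course, the first feature has distribution $q(0)$. Later visits with feature $x$ have intensity $\kappa\mu_x$. Hence $f$ is a density, in $(s_2,\dots,s_n)$, for the event that the first $n$ visits are $H$.

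We have $W_{H,s_n}\le B^{n-1}$. At each fixed vector of times, $W_{H,s_n}$ is $\pi$-almost surely continuous in those times. By dominated convergence, $f$ is continuous on $\{0\le s_2\le\dots\le s_n\}$. This set is the closure of its interior, so $Q$ determines $f$ everywhere on it. ∎

Fix $H$ and times $s_n<t<u$ with $\pi(\tau>u)>0$. This condition is determined by $Q$, since it is equivalent to $f((0,1),(u,1))>0$. Let $H^i$ be $H$ followed by $i$ copies of $(t,d)$, and put
$$G_t=\int_t^u\big[\kappa(v\mid H^J)-\kappa(v\mid H)\big]\lambda(v)\,dv.$$
Define probability measures
$$d\Pi\propto W_{H,u}\mathbf 1\{\tau>u\}\,d\pi,\qquad d\Pi_t\propto e^{-G_t}\,d\Pi.$$

**Lemma 2.** *$Q$ determines the distributions of $\mu(u)$ under $\Pi$ and under $\Pi_t$.*

*Proof.* Let $c_x$ be the value of $\kappa$ when the last $J$ visits have lag zero and feature $x$. Thus $c_d=1$. For $k\in\{0,1,\dots\}^d$, let $w(k)$ consist of $J+k_1$ copies of $(u,1)$, then $J+k_2$ copies of $(u,2)$, and so on up to feature $d$.

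In a run of feature $x$, each visit after the first $J$ contributes the factor $c_x$ to $f$. By (A1), lengthening a run beyond $J$ changes no other value of $\kappa$. Writing $+$ for concatenation, we obtain
$$f(H+w(k))=C\,\mathbb E_\Pi\Big[\prod_x(c_x\mu_x(u))^{J+k_x}\Big],\tag{7}$$
$$f(H^{J+i}+w(k))=C_t\,\mathbb E_{\Pi_t}\Big[\mu_d(t)^{J+i}\prod_x(c_x\mu_x(u))^{J+k_x}\Big].\tag{8}$$
The positive constants $C$ and $C_t$ are unknown, but do not depend on $k$ or on $i\ge0$.

We first recover $c_x$. Let $e_x$ be the $x$th unit vector. The histories $H+w(e_x)$ and $H+w(0)+(u,x)$ contain the same visits and have the same $W$. The additional visit contributes $c_x$ in the first and $c_d=1$ in the second. The ratio of their densities is therefore $c_x$.

Next, (8) lists all moments of a compactly supported measure. That measure is the distribution of $(\mu_d(t),c_1\mu_1(u),\dots,c_d\mu_d(u))$ under $\Pi_t$, weighted by $C_t$ times the $J$th power of the product of the coordinates. A compactly supported finite measure is determined by its moments. All coordinates are positive on $\{\tau>u\}$, so we may divide by that power and normalize. This gives the distribution of $\mu(u)$ under $\Pi_t$. The same argument applied to (7) gives its distribution under $\Pi$. ∎

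**Lemma 3.** *$Q$ determines $\kappa(u\mid H)$.*

*Proof.* Take $t=u-h$ and let $h\downarrow0$. Uniformly for $v\in[t,u]$, we have $\kappa(v\mid H^J)\to c_d=1$ and $\kappa(v\mid H)\to\kappa(u\mid H)$. Hence
$$G_{u-h}/h\to(1-\kappa(u\mid H))\,\lambda(u)$$
boundedly and $\Pi$-almost surely. Expanding numerator and denominator gives
$$\mathbb E_{\Pi_{u-h}}[\lambda(u)]=\frac{\mathbb E_\Pi[\lambda(u)e^{-G_{u-h}}]}{\mathbb E_\Pi[e^{-G_{u-h}}]}=\mathbb E_\Pi[\lambda(u)]+h\,(\kappa(u\mid H)-1)\operatorname{Var}_\Pi\lambda(u)+o(h).$$
Lemma 2 determines both means and the variance. Since $W_{H,u}>0$ on $\{\tau>u\}$, (A2) makes the variance positive. We can therefore solve for $\kappa(u\mid H)$. ∎

**Lemma 4.** *$Q$ and the values of $\kappa$ at observed visits determine $\pi$. This holds for any positive care process that depends only on the record and does not explode. It suffices that $\sup_t\lambda(t)$ have a finite exponential moment.*

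*Proof.* Write $S_i=T_i-T_1$. For an interval $I\subset(0,\infty)$, define the observable quantity
$$\xi_x(I)=\sum_{i\ge2}\frac{\mathbf 1\{S_i\in I,\ X_i=x\}}{\kappa(S_i\mid H_{i-1})}.$$
The weight is predictable, and visits with feature $x$ have intensity $\kappa\mu_x$. Given the remaining course and the record before $I$, the mean of $\xi_x(I)$ is therefore $\int_I\mu_x$. For disjoint intervals $I_1<\dots<I_k$, conditioning successively from the last interval gives
$$\mathbb E_Q\prod_j\xi_{x_j}(I_j)=\mathbb E_\pi\prod_j\int_{I_j}\mu_{x_j}(s)\,ds.$$

Take $I_j=(t_j,t_j+\varepsilon]$, divide by $\varepsilon^k$, and let $\varepsilon\downarrow0$. This determines $\mathbb E_\pi\prod_j\mu_{x_j}(t_j)$ for distinct times. Right-continuity and dominated convergence extend it to repeated times. The exponential moment condition ensures that these moments determine all finite-dimensional distributions, and hence $\pi$. ∎

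Almost surely, each follow-up visit occurs strictly after the previous one, at a time $u$ with $\pi(\tau>u)>0$. Lemma 3 thus supplies all the weights in Lemma 4. For times below $\delta$, the four lemmas use only visits before $\delta$. This proves Theorem 1. ∎

### A.2 Proof of Theorem 2

By Theorem 1 we know $\pi$, or its restriction to $[0,\delta)$ in part (b). Define $d\nu=d\pi/\eta(\mu(0))$. By (6),
$$\nu(F)=\frac1p\,\mathbb E_P\int_0^\tau e^{-\Gamma(t)}F(\theta_t\mu)\,dt.\tag{9}$$
Thus $\nu$ measures undiagnosed person-time per diagnosed patient, and $\nu(1)\le B/p$.

**Lemma 5.** *Equations (1) and (2) hold, and $\pi$ and $\eta$ determine $p$ and $P$. This does not require (A3) or a bound on need.*

*Proof.* Substituting into (6), the right side of (1) equals
$$p^{-1}\mathbb E_P\int_h^\infty\eta(\mu(t))e^{-\Gamma(t)}dt,$$
which proves (1). By (9),
$$\frac{\nu(\tau\le h)}h=\frac1{ph}\,\mathbb E_P\int_{(\tau-h)_+}^\tau e^{-\Gamma(t)}dt\longrightarrow\frac{\mathbb E_P[e^{-\Gamma(\tau)}]}p=\frac{1-p}p,$$
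which proves (2).

Define $U_hF(\mu)=e^{-\Gamma(h)}F(\theta_h\mu)\mathbf 1\{\tau>h\}$. Changing variables in (9) gives the balance equation
$$\nu(F)-\nu(U_hF)=\frac1p\,\mathbb E_P\int_0^{\min(h,\tau)}e^{-\Gamma(t)}F(\theta_t\mu)\,dt.\tag{10}$$
For a test function $F$, bounded convergence yields
$$\frac{P(F)}p=\lim_{h\downarrow0}\frac{\nu(F)-\nu(U_hF)}h.\tag{11}$$
Taking $F=1$ determines $p$. The other test functions then determine $P$. ∎

**Lemma 6.** *Under (A3) and (P), equation (3) holds.*

*Proof.* By (1),
$$\mathbb E_\pi\Big[\frac{\lambda(h)}{\lambda(0)}\Big]-1=\mathbb E_\pi\Big[\frac{\lambda(h)}{\lambda(0)}\big(1-e^{-\kappa_0\Lambda(h)}\big)\Big]-\Pr(T_1\le h\mid\text{diagnosed}).$$
The last probability is at most $\kappa_0\mathbb E_P[\Lambda(h)]/p$. This is $o(h)$ by (A3), right-continuity, and bounded convergence.

After division by $h$, the integrand on the right tends to $\kappa_0\lambda(0)$. It is bounded by $\kappa_0B^2/\lambda(0)$, which is $\pi$-integrable because $\nu$ is finite. Dominated convergence gives (3). ∎

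**Lemma 7.** *Under (A3) and (R), the restriction of $\pi$ to any $[0,\delta)$ determines $\eta(\mu(0))$ almost surely.*

*Proof.* Let a second model, marked with primes, have the same restriction. Put $\psi=\eta/\eta'$, so that $d\nu'=\psi(\mu(0))\,d\nu$ on $[0,\delta)$.

Let $F$ be a test function that uses only times in $[0,\delta/2]$ and vanishes unless $\mu(0)$ lies in a compact set $K\subset(0,\infty)^d$. By (A3), the probability that $\mu(t)\in K$ tends to zero as $t\downarrow0$, under both $P$ and $P'$. The right side of (10) is therefore $o(h)$ for $\psi(\mu(0))F$ in the first model, and for $F$ in the second. Subtracting these two equations gives
$$\int\big[\psi(\mu(h))e^{-\Gamma(h)}-\psi(\mu(0))e^{-\Gamma'(h)}\big]F(\theta_h\mu)\,d\nu=o(h).$$

If $F(\theta_h\mu)\ne0$ and $h$ is small, the Lipschitz condition keeps $\mu$ in a fixed compact subset of $(0,\infty)^d$ throughout $[0,h]$. The bracket is then $O(h)$ uniformly. By (9), $\dot\mu(0)$ exists $\nu$-almost everywhere. Divide by $h$ and apply dominated convergence, using $\psi\eta'=\eta$:
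$$\int\big[\nabla\psi(\mu(0))\cdot\dot\mu(0)-\eta(\mu(0))\big(\psi(\mu(0))-1\big)\big]F\,d\nu=0.$$

The bracket is a measurable function of the course on $[0,\delta/2]$. As $F$ and $K$ are arbitrary, it vanishes almost everywhere. At almost every state $y$ with $\psi(y)\ne1$, the conditional distribution of $\dot\mu(0)$ is thus concentrated on $\{v:b\cdot v=1\}$, where
$$b=\frac{\nabla\psi(y)}{\eta(y)(\psi(y)-1)}.$$
Condition (R) excludes this, so $\psi(\mu(0))=1$ almost surely. ∎

Under either entry condition, then, two models with the same data have $\eta(\mu(0))=\eta'(\mu(0))$ almost surely under $\pi$. By (6), the entry rates agree at almost every time along almost every course, so $\Gamma=\Gamma'$ almost surely. Lemma 5 now proves (a).

For (b), note that $\{\tau\le h\}=\{\lambda(h)=0\}$, so (2) uses only times below $\delta$. By (9), the mean time spent undiagnosed is $p\,\nu(1)$. The distribution of $q$ over undiagnosed person-time is that of $q(0)$ under $\nu/\nu(1)$. ∎

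### A.3 Proof of the Corollary

Represent a course by $\tau$ and the continuous function obtained by holding $\mu$ at its left limit from time $\tau$ onward. The permitted courses form a compact metric space by the Arzelà–Ascoli theorem. So do the permitted care processes, restricted to lags in $[0,L]$. With the weak topology on $P$, the model class is compact.

If the course, $\kappa_0$, and $\kappa$ converge, the density of the full visit sequence converges almost everywhere. By Scheffé's lemma, its distribution converges in total variation. This continuity is uniform by compactness, and $p$ is bounded away from zero. Hence $Q$ is a weakly continuous function of the model, and a minimizer exists.

The empirical distribution converges weakly to the true $Q$ almost surely. By the triangle inequality, so does the fitted $Q$. Every limit point of the fitted models therefore has the true $Q$, and so has the true $\kappa_0$ and $P$ by Theorem 2. Finally,
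$$\Pr(h<T_1<\infty)=\mathbb E_P\big[e^{-\kappa_0\Lambda(h)}-e^{-\kappa_0\Lambda(\tau)}\big]$$
is continuous in $(\kappa_0,P)$ for each $h\ge0$, and equals $p$ at $h=0$. ∎

## Appendix B. Proof of Bias

*Proof of Theorem 3.* Suppose a model with entry coefficient $c$, course distribution $P'$, and diagnosis probability $p'$ reproduces $Q$. By Theorem 1, it has the same $\pi$. Applying (11) to both models gives, for each test function $F$,
$$c\,\frac{P'(F)}{p'}-\kappa_0\frac{P(F)}p=\lim_{h\downarrow0}\mathbb E_\pi\Big[\frac{e^{-\kappa_0\Lambda(h)}-e^{-c\Lambda(h)}}{h\,\lambda(0)}\,F(\theta_h\mu)\mathbf 1\{\tau>h\}\Big]=(c-\kappa_0)\,\pi(F).$$
The integrand is dominated by a multiple of $1/\lambda(0)$, as in Lemma 6. Thus $P'/p'=M_c$. The event $\{\lambda(0)>0\}$ has probability zero under $P$ and one under $\pi$. Its mass under $M_c$ is $1-\kappa_0/c$, which forces $c\ge\kappa_0$.

Conversely, let $c\ge\kappa_0$, so that $M_c$ is a nonnegative measure on courses. Define
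$$R_cF(\mu)=\int_0^\tau\lambda(t)e^{-c\Lambda(t)}F(\theta_t\mu)\,dt.$$
Exchanging the order of integration gives
$$(c-\kappa_0)R_{\kappa_0}R_cF=\int_0^\tau\lambda(s)e^{-c\Lambda(s)}\big(e^{(c-\kappa_0)\Lambda(s)}-1\big)F(\theta_s\mu)\,ds=R_{\kappa_0}F-R_cF.$$
Equation (6) reads $\pi(F)=(\kappa_0/p)\,P(R_{\kappa_0}F)$. Therefore
$$c\,M_c(R_cF)=\frac{\kappa_0}p\,P\big(R_cF+(c-\kappa_0)R_{\kappa_0}R_cF\big)=\pi(F).$$
So the normalization of $M_c$, with entry coefficient $c$, produces the same $\pi$. With the same care process it produces the same $Q$.

Taking total masses in (4) gives $1/p'-1=(\kappa_0/c)(1/p-1)$. Undiagnosed person-time per diagnosed patient is $\mathbb E_\pi[1/(c\lambda(0))]$, which scales by the same factor. By (1), the survival function of the delay is $\mathbb E_\pi[\lambda(h)e^{-c\Lambda(h)}/\lambda(0)]$, which is nonincreasing in $c$. ∎

## Appendix C. Proof for Unlimited Memory

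Extend $\lambda$ and $\Lambda$ by zero to negative times. By (A3), the Hölder bound then holds on $(-\infty,\tau)$. Let $\Delta$ be the forward difference operator in the index $i$.

**Lemma 8.** *Let $r$ be an integer with $r\alpha>1$. Then $Q$ determines $(\Delta^r\kappa)_i/\kappa_n$ for all $i\ge0$ and $n>i+r$.*

*Proof.* Put $K_n=\kappa_0\cdots\kappa_{n-1}$ and $s_1=0$. Integrating over the unobserved first visit time gives
$$f_n(s_2,\dots,s_n)=\frac{K_n}p\,\mathbb E_P\int_{\mathbb R}e^{-\kappa_0\Lambda(t)}\prod_{j=1}^n\lambda(t+s_j)\prod_{j=1}^{n-1}e^{-\kappa_j[\Lambda(t+s_{j+1})-\Lambda(t+s_j)]}\,dt.$$
This density is continuous, including at ties, so $Q$ determines it everywhere. In particular, $Q$ determines
$$a_n=f_n(0,\dots,0)=\frac{K_n}p\,\mathbb E_P\int_{\mathbb R} e^{-\kappa_0\Lambda(t)}\lambda(t)^n\,dt>0.$$

For $1\le i<n$, let $b_i(h)$ be the value of $f_n$ with $i$ visits at time $0$ and $n-i$ visits at time $h$. Set $b_0(h)=a_n$. With $D=\Lambda(t+h)-\Lambda(t)$,
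$$b_i(h)=\frac{K_n}p\,\mathbb E_P\int_{\mathbb R}e^{-\kappa_0\Lambda(t)}\lambda(t)^i\lambda(t+h)^{n-i}e^{-\kappa_iD}\,dt.$$
This also holds for $i=0$, by shifting $t$. That case is how the rate before diagnosis enters.

Expand $e^{-\kappa_iD}=1-\kappa_iD+O(h^2)$ and apply $\Delta^r$. Apart from the common factor $e^{-\kappa_0\Lambda(t)}$, the first term contributes the integrand
$$\lambda(t)^i\,\lambda(t+h)^{n-i-r}\,\big(\lambda(t)-\lambda(t+h)\big)^r.$$
Since $n>i+r$, this vanishes unless $0<t+h<\tau$. In that case it is $O(h^{r\alpha})=o(h)$. For the second term, $D/h\to\lambda(t)$ and $\lambda(t+h)\to\lambda(t)$ boundedly. Therefore
$$\lim_{h\downarrow0}\frac{(\Delta^rb(h))_i}h=-\frac{(\Delta^r\kappa)_i}{\kappa_n}\,a_{n+1},$$
which proves the lemma. ∎

Taking $r=2$, $i=0$, and $n=3$ gives (5).

*Proof of Theorem 4.* Choose $r$ large enough for both models. By Lemma 8,
$$\frac{(\Delta^r\kappa)_i}{\kappa_n}=\frac{(\Delta^r\kappa')_i}{\kappa'_n}\qquad(n>i+r).\tag{12}$$

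*Case 1: $\Delta^r\kappa$ is not identically zero.* Using one nonzero entry in (12) shows that $\kappa'_n=c\kappa_n$ for some $c>0$ and all large $n$. Applying (12) to every $i$ then gives $\Delta^r(\kappa'-c\kappa)\equiv0$. So $\kappa'-c\kappa$ is a polynomial sequence that is eventually zero, and hence is zero. After rescaling need, the two models have the same sequence. Lemmas 4 and 5 give the same $p$ and delay distribution.

*Case 2: $\Delta^r\kappa\equiv0$.* By (12), both sequences are polynomials. They are positive and have divergent reciprocal sums, so both are affine with nonnegative slope.

We use the classical Poisson representation of this case. Suppose $\kappa_j=\kappa_0+\beta j$ with $\beta>0$, and let $W$ be gamma distributed with shape $\kappa_0/\beta$ and scale $\beta$. Consider a Poisson process with random rate $We^{\beta u}$. Given a history with $j$ events before $u$, the posterior mean of $W$ is $(\kappa_0+\beta j)e^{-\beta u}$. The process therefore has rate $\kappa_0+\beta j$ given its own history. If $\beta=0$, take $W=\kappa_0$.

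Substituting $u=\Lambda(t)$, the visits from onset have the same distribution as in the model with all $\kappa_j=1$ and course
$$\tilde\mu=We^{\beta\Lambda}\mu,$$
where $W$ is independent of $\mu$. Convert both models in this way. Since $\Lambda\le B^2$, the new need is bounded by a constant times $W$. It therefore has a finite exponential moment, also after conditioning on diagnosis. Lemmas 4 and 5 apply to the converted models and give the same $p$ and delay distribution.

*Converse.* Let $\kappa_j=j+a$ and $a'>a$. Draw $V\sim\mathrm{Beta}(a,a'-a)$ independently of $\mu$, and set
$$\mu'=\phi\,\mu,\qquad\phi=\frac{Ve^{\Lambda}}{1-V+Ve^{\Lambda}}.$$
The factor $\phi$ lies in $(0,1]$ and is $B/4$-Lipschitz in time. So $\mu'$ satisfies the assumptions of the count model, with a larger constant. Moreover, $e^{\Lambda'}=1-V+Ve^\Lambda$.

The model with course $\mu'$ and $\kappa'_j=j+a'$ converts to the course $W'e^{\Lambda'}\mu'=W'Ve^\Lambda\mu$, where $W'\sim\mathrm{Gamma}(a',1)$. Since $W'V\sim\mathrm{Gamma}(a,1)$, this has the same distribution as the converted course of the original model. The two models therefore have the same $Q$. ∎
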